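# Sharp relaxation exponents of the Gibbs sampler for emission tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data augmentation Gibbs sampler for emission tomography, whose slow mixing led Goncharov, Barat and Dautremer to replace it by nonparametric posterior learning. For every design, every asymptotic sinogram (well-specified or not) and every gamma prior with shape $\alpha$, we prove that its relaxation time at exposure $t$ is almost surely $t^\kappa$ up to logarithmic factors. The exponent $\kappa$ is given by a finite formula on the faces of the polytope of images that fit the sinogram best. For $\alpha\ge1$ it equals $0$, $1/2$ or $1$. For every $\alpha<1$ it is unbounded. Its exact maximum over designs with $p\ge2$ pixels is $\max\{1,\frac12+\frac{1-\alpha}{2}\lfloor p/2\rfloor\}$, and a parallel-beam design with $m$ views can have $\kappa\ge\frac12+(1-\alpha)2^{m-2}$. In these examples the slowdown already affects the Monte Carlo average of a single pixel.

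## 1. Introduction

In emission tomography (ET), that is PET or SPECT, an image of tracer concentration is recovered from Poisson photon counts. The simplest sampler for its Bayesian posterior alternates two steps. It allocates each detected photon to a pixel, using the latent counts of Shepp and Vardi (1982), and then redraws the pixels from conjugate gamma laws. This scheme underlies the PET-MRI sampler of Filipović et al. (2018).

Goncharov, Barat and Dautremer (2021), further referred to as GBD, motivate nonparametric posterior learning by the poor mixing of this sampler. In their Section 3 they compute the limit, as the exposure $t$ grows, of the lag-one correlation of a linear functional of the image. They assume a strictly positive phantom and treat the kernel of the design by a pseudo-inverse. Their limit does not depend on the prior and gives no rate in $t$. Two problems remain.

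**Problem 1.** *For a given design, phantom and prior, find the growth of the relaxation time with $t$.*

**Problem 2.** *Find how large this growth can be.*

Earlier work related to Problem 1 can be grouped by the shape of the posterior. In regular models, Bernstein–von Mises arguments give bounded mixing times from warm starts (Ascolani and Zanella, 2024). For the Poisson model with a boundary, Bochkina and Green (2014) describe the limiting posterior. Wang, Chen and Chewi (2026) prove a Poincaré inequality near a unique mode, assuming a nonzero gradient in each boundary coordinate. This is the configuration in which we find $\kappa=0$.

Two degenerate cases are known through diffusion limits. Kamatani (2013) finds the time scale $\sqrt n$ for one mixture weight whose true value is zero. Ascolani, Manildo and Zanella (2026) find a Wright–Fisher limit after $n$ sweeps of a mixture sampler with uninformative data. These are the closest precedents for our exponents $1/2$ and $1$, although they do not bound the spectral gap. For Problem 2, Johndrow et al. (2019) show polynomial slowdown of data augmentation in a different setting, that of imbalanced categorical data.

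We solve both problems up to logarithmic factors, with no assumption of identifiability, positivity, log-concavity or correct specification. To our knowledge, neither the general exponent nor the superlinear exponents were known. Our lower bounds show how far the negative result of GBD can be strengthened, and our upper bounds show that no larger power of $t$ is possible.

Three ideas are borrowed. The minimax form of the exponent is modelled on the critical depth of Holley and Stroock (1988). The heights that enter it are local volume exponents of the kind used by Watanabe (2009) and Rousseau and Mengersen (2011). Bounding the gradient of a conditional expectation by a conditional variance is the usual step in two-scale criteria; see Srinivasan (2025).

Section 2 fixes the model and the sampler, and Section 3 gives a four-pixel example. The results are stated in Section 4 and discussed in Section 5. The appendices contain the quoted facts and all proofs.

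## 2. Preliminaries

### 2.1. Notations

The relations $x\succeq y$ and $x\succ y$ are coordinatewise, and $e_j$ are the standard basis vectors. We write $\Gamma(a,b)$ for the gamma law with shape $a$ and rate $b$, and put $\operatorname{ramp}(z)=\min\{1,\max\{0,z\}\}$. Faces of a polytope are nonempty and include the polytope itself.

### 2.2. Mathematical model for ET

There are $p$ pixels and $d$ lines of response (LORs). The design $A=(a_{ij})$ has nonnegative entries, rows $a_i^T$, and no zero row or column. Put $A_j=\sum_i a_{ij}$. The statistical model is $Y_i^t\sim\mathrm{Po}(t\,a_i^T\lambda)$, with $\lambda\in\mathbb R^p_+$.

The data $Y_i^t$ are independent Poisson processes with rates $\Lambda_i^*\ge0$, not all zero. We put $I_1=\{i:\Lambda_i^*>0\}$. The model is *well-specified* if $\Lambda^*=A\lambda_*$ for some phantom $\lambda_*\succeq0$, but we do not require this.

As in GBD, the pixels have independent $\Gamma(\alpha,\beta)$ priors with fixed $\alpha,\beta>0$. With $b_j=tA_j+\beta$, the posterior is
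$$\pi^t(d\lambda)\propto\prod_{i\in I_1}(a_i^T\lambda)^{Y_i^t}\prod_{j=1}^p\lambda_j^{\alpha-1}e^{-b_j\lambda_j}\,d\lambda .$$

### 2.3. The Gibbs sampler and its relaxation time

One iteration of Algorithm 1 of GBD is as follows.

1. For each $i$, draw $(n_{ij})_j$ from the multinomial law with $Y_i^t$ trials and probabilities $a_{ij}\lambda_j/a_i^T\lambda$. Put $N_j=\sum_i n_{ij}$.
2. Draw $\lambda_j\sim\Gamma(N_j+\alpha,b_j)$ independently for each $j$.

For the stationary chain $(\lambda^{(k)})$, given the data, define
$$\gamma^t=\sup_{f}\operatorname{corr}\big(f(\lambda^{(k)}),f(\lambda^{(k+1)})\big),\qquad T^t=\frac1{1-\gamma^t},$$
where $f$ ranges over nonconstant functions in $L^2(\pi^t)$. Thus $\gamma^t$ is the maximal fraction of missing information. The transition operator is self-adjoint and positive. Hence the *relaxation time* $T^t$ is the inverse spectral gap, and $2T^t-1$ is the supremum of the integrated autocorrelation times.

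## 3. A motivating example

This section is heuristic. Its conclusions follow rigorously from Theorem 1 and Proposition 1.

Take a $2\times2$ image, observed along its two rows and two columns, with the uniform phantom $\lambda_*=(1,1,1,1)$. The likelihood confines $\lambda$ to a $t^{-1/2}$-neighbourhood of the segment
$$(1+s,\,1-s,\,1-s,\,1+s),\qquad |s|\le1 .$$
One iteration moves $s$ by about $t^{-1/2}$, so a crossing takes about $t$ iterations.

Along the segment the prior has density proportional to $(1-s^2)^{2\alpha-2}$. For $\alpha<1/2$ this is not integrable, and it is cut off only at distance $t^{-1/2}$ from the ends. The posterior then concentrates at the two checkerboards, and the middle has mass about $t^{\alpha-1/2}$. This suggests
$$\kappa=\max\{1,\tfrac32-\alpha\}.$$
So the prior changes the order of the relaxation time, although the phantom is strictly positive.

Adding the two diagonals gives the injective design in Theorem 6 of GBD. There the uniform phantom has $\kappa=0$, and the phantom $(1,1,1,0)$ has $\kappa=1/2$. The misspecified sinogram $(1,0,0,0,0,0)$ of that theorem has $\kappa=1$.

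## 4. Asymptotic analysis of the Gibbs sampler

### 4.1. The polytope of optimal images

Let $\mathcal P$ be the set of minimizers over $\mathbb R_+^p$ of
$$L(\lambda)=\sum_jA_j\lambda_j-\sum_{i\in I_1}\Lambda_i^*\log(a_i^T\lambda).$$
It is nonempty and compact, since $L$ is coercive. By strict concavity of the logarithm, the values $\bar\Lambda_i=a_i^T\xi>0$, $i\in I_1$, are the same for all $\xi\in\mathcal P$. So is the gradient
$$\nu_j=A_j-\sum_{i\in I_1}a_{ij}\Lambda_i^*/\bar\Lambda_i .$$
Optimality gives $\nu\succeq0$ and $\nu^T\xi=0$. With $\psi(z)=z-1-\log z$, we obtain
$$L(\lambda)-\min L=\nu^T\lambda+\sum_{i\in I_1}\Lambda_i^*\,\psi(a_i^T\lambda/\bar\Lambda_i).\tag{4.1}$$
Put $J_0=\{j:\nu_j>0\}$ and $J_1=\{j:\nu_j=0\}$. Then $\mathcal P$ is the polytope
$$\mathcal P=\{\lambda\succeq0:\ a_i^T\lambda=\bar\Lambda_i\ (i\in I_1),\ \ \lambda_j=0\ (j\in J_0)\}.$$
In the well-specified case $\mathcal P=\{\lambda\succeq0:A\lambda=\Lambda^*\}$, and $J_0$ consists of the pixels crossed by a LOR of zero intensity.

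The *support* $S(F)\subset J_1$ of a face $F$ is the support of any point in its relative interior. The support of every point of $\mathcal P$ is of this form, and $F'\subset F$ if and only if $S(F')\subset S(F)$.

For $S\subset J_1$, let $\operatorname{rk}S$ be the rank of the submatrix of $A$ with rows $I_1$ and columns $S$. We call $S$ *independent* if $\operatorname{rk}S=|S|$. Define the *heights*
$$\ell(S)=\operatorname{rk}S-\alpha|S|,\qquad \ell(F)=\ell(S(F))=(1-\alpha)|S(F)|-\dim F .$$

### 4.2. The relaxation exponent

Form a graph on the faces of $\mathcal P$ by joining each pair $F'\subsetneq F$ with an edge of weight
$$w(F,F')=\max\{\ell(F)+2,\ \ell(F')+1\}.$$
For any two distinct faces, let $H(F,F')$ be the minimum, over paths from $F$ to $F'$, of the largest weight on the path.

**Definition 1.** If $\mathcal P=\{\xi\}$, put $\kappa=0$ when $\xi_j>0$ for all $j\in J_1$, and $\kappa=1/2$ otherwise. If $\dim\mathcal P\ge1$, put
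$$\kappa=\max\Big\{1,\ \tfrac12\max_{F\ne F'}\big[H(F,F')-\max\{\ell(F),\ell(F')\}\big]\Big\}.\tag{4.2}$$

**Theorem 1 (relaxation exponent).** *There is $C=C(A,\Lambda^*,\alpha,\beta)$ such that, almost surely, for all sufficiently large $t$,*
$$(\log t)^{-C}\,t^\kappa\le T^t\le(\log t)^{C}\,t^\kappa .$$

The proof explains the formula. Up to a common normalization, the posterior mass near the relative interior of $F$ is $t^{-\ell(F)/2}$. Changing a pixel of size $\rho$ by a constant factor takes $t\rho$ iterations. On the way from $F$ to a subface $F'$, some pixels decrease from $\rho=1$ to $\rho=t^{-1/2}$. The two terms of $w$ are the costs at these two scales.

**Remark 1.** Remark 3 of GBD suggests extending their limit formula to phantoms with zeros. Suppose that such a phantom has an empty pixel crossed only by LORs of positive intensity. Then $\kappa\ge1/2$, so $\gamma^t\to1$ however well-conditioned $A$ is.

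### 4.3. Slowest designs

**Theorem 2 (worst case).**

*(i) For all $A$, $\Lambda^*$ and $\alpha$,*
$$\kappa\le\max\Big\{1,\ \tfrac12+\tfrac{1-\alpha}{2}\lfloor p/2\rfloor\Big\}.$$
*In particular, $\kappa\in\{0,\frac12,1\}$ when $\alpha\ge1$.*

*(ii) For every $p\ge2$ there is a design for which the uniform phantom gives equality in (i) for all $\alpha>0$.*

*(iii) For every $A$ and Lebesgue-almost every $\lambda_*\succ0$, the well-specified model has $\kappa=0$ if $A$ is injective, and $\kappa=1$ otherwise.*

Large exponents also occur for discrete Radon transforms. Let the pixels be the points of a square grid in $\mathbb Z^2$. A *parallel-beam design with $m$ views* has as LORs all lines that meet the grid and have one of $m$ given lattice directions. Its entries are $a_{ij}=1/m$ if pixel $j$ lies on LOR $i$, and $0$ otherwise.

**Theorem 3 (parallel-beam designs).** *For every $m\ge3$ there are a parallel-beam design with $m$ views and a binary phantom such that, for all $\alpha>0$,*
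$$\kappa=\max\{1,\ \tfrac12+(1-\alpha)2^{m-2}\}.$$

For instance, six views and $\alpha=1/2$ give $\kappa=17/2$. Both constructions rest on the next statement. Its second part shows that the slowdown is not caused by a set of negligible posterior mass.

**Proposition 1.** *Let $\mathcal P$ be a segment whose endpoints have supports $S,S'$ with $|S\setminus S'|=|S'\setminus S|=k$. Then*
$$\kappa=\max\{1,\tfrac12+\tfrac{1-\alpha}2k\}.$$
*If $(1-\alpha)k>1$ and $j\in S\setminus S'$, then the asymptotic variance of the ergodic average of $\lambda_j$ also satisfies the two bounds of Theorem 1.*

## 5. Discussion

The shape $\alpha=1$ is a sharp threshold. At or above it, the relaxation time is at most linear in the exposure, up to logarithms. Below it, no power of $t$ is an upper bound for all designs. The barriers responsible for this are invisible to the Fisher information, since the limiting likelihood is constant on $\mathcal P$. By Theorem 2(iii) they require a non-generic phantom, but uniform and binary phantoms can be of this kind.

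The design is fixed throughout, and the constants depend on it. We do not determine the powers of $\log t$, nor the exposure at which the asymptotics set in. Spatially dependent priors, such as those built from MRI segmentations, are a natural next case.

## Appendix A. Known results used in the proofs

*Law of the iterated logarithm* (Gut, 2013). Almost surely, for large $t$ and all $i$,
$$|Y_i^t-t\Lambda_i^*|\le2\sqrt{\Lambda_i^*\,t\log\log t}.\tag{A.1}$$

*Error bound* (Hoffman, 1952). If $\mathcal Q=\{x\succeq0:Wx=y\}$ is nonempty, then there is $C$ such that
$$\operatorname{dist}(x,\mathcal Q)\le C\|Wx-y\|\quad\text{for all }x\succeq0.\tag{A.2}$$

*Poincaré inequality for gamma laws* (Bakry, Gentil and Ledoux, 2014, Sections 2.7 and 4.3). For independent $\lambda_j\sim\Gamma(\alpha_j,b_j)$ with arbitrary $\alpha_j>0$, and Lipschitz $f$,
$$\operatorname{Var}f\le\mathbb E\sum_j b_j^{-1}\lambda_j(\partial_jf)^2.\tag{A.3}$$

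*Maximal correlation* (Liu, Wong and Kong, 1994). Under the joint posterior of $(\lambda,n)$, the number $\gamma^t$ is the squared maximal correlation of $\lambda$ and $n$. Hence $T^t$ is the least constant $T\ge1$ in either of the inequalities
$$\operatorname{Var}f(\lambda)\le T\,\mathbb E\operatorname{Var}(f\mid n)\ \ \text{for all }f,\qquad
\operatorname{Var}h(n)\le T\,\mathbb E\operatorname{Var}(h\mid\lambda)\ \ \text{for all }h.\tag{A.4}$$

## Appendix B. Proofs

Fix a trajectory satisfying (A.1), and let $t$ be large. Positive constants $c,C$ depend only on $A,\Lambda^*,\alpha,\beta$ and on auxiliary constants already fixed. **We write $x\lesssim y$ for $x\le(\log t)^Cy$, and $x\asymp y$ when this holds in both directions.** Put
$$\tau=\log\log t,\qquad\eta=t^{-1/2},\qquad\eta_j=\begin{cases}t^{-1/2},&j\in J_1,\\ t^{-1},&j\in J_0,\end{cases}\qquad \hat x_j=\max\{x_j,\eta_j\}.$$
Note that $t^{O(\tau/\log t)}\asymp1$.

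### B.1. Localization of the posterior

The posterior is proportional to
$$\mu(d\lambda)=e^{-\Delta(\lambda)-\beta\sum_j\lambda_j}\prod_j\Big(\frac{\lambda_j}{\eta_j}\Big)^{\alpha}\frac{d\lambda_j}{\lambda_j},$$
where
$$\Delta(\lambda)=t\,(L(\lambda)-\min L)-\sum_{i\in I_1}(Y_i^t-t\Lambda_i^*)\log\frac{a_i^T\lambda}{\bar\Lambda_i}.$$
The function $\Delta$ is the negative log-likelihood plus a constant, so it is convex. It vanishes on $\mathcal P$. Define
$$r(\lambda)^2=\sum_{i\in I_1}(a_i^T\lambda-\bar\Lambda_i)^2+\sum_{j\in J_0}\lambda_j,\qquad \mathcal T(R)=\{\lambda\succ0:r(\lambda)^2\le R/t\}.$$
The tubes $\mathcal T(R)$ are convex.

**Lemma B.1.** *For all $\lambda\succ0$ we have $\Delta\ge ct\min\{r^2,1\}-C\tau$. If $r\le c$, then $\Delta\le Ctr^2+C\tau$ and $\operatorname{dist}(\lambda,\mathcal P)\le Cr$.*

*Proof.* For all $z>0$ we have $|\log z|\le C(\psi(z)+\sqrt{\psi(z)})$. By (A.1), (4.1) and Young's inequality, the sum in $\Delta$ has absolute value at most $\frac12t(L-\min L)+C\tau$. By (4.1), $L-\min L\ge c\min\{r^2,1\}$, and $L-\min L\le Cr^2$ for small $r$. The last claim follows from (A.2). ∎

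In particular, for fixed $K$, the exponential factor in $\mu$ is $\asymp1$ on $\mathcal T(K\tau)$.

### B.2. Local masses

For $x\succ0$ put
$$M(x)=\prod_j\Big(\frac{x_j}{\eta_j}\Big)^\alpha\ \min_B\prod_{j\in B}\frac{\eta}{x_j},$$
where $B$ ranges over the independent subsets of $J_1$, including the empty set. If $x_j\asymp x'_j$ for all $j$, then $M(x)\asymp M(x')$.

The *greedy basis* at $x$ is obtained by scanning $J_1$ in decreasing order of $x_j$ and keeping each index that increases the rank.

**Lemma B.2.**

*(i) Suppose $x_j\asymp1/t$ on $J_0$ and $x_j\asymp t^{-u_j}$ on $J_1$, with $u_j\in[0,\frac12]$. Put $S_u=\{j\in J_1:u_j\le u\}$. Then*
$$M(x)\asymp t^{-\int_0^{1/2}\ell(S_u)\,du}.$$

*(ii) If $x\in\mathcal T(\log^2t)$, then $\hat x$ has this form, with exponents such that each $S_u$, $0\le u<\frac12$, is the support of a face $F_u$.*

*(iii) $M$ is nondecreasing along the segment from $x$ to $\hat x$.*

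*Proof.* (i) We may assume equalities in place of $\asymp$. The first product in $M$ is $t^{\alpha\int|S_u|du}$. Also,
$$\sum_{j\in B}(\tfrac12-u_j)=\int_0^{1/2}|B\cap S_u|\,du\le\int_0^{1/2}\operatorname{rk}S_u\,du,$$
with equality for the greedy basis.

(ii) By Lemma B.1 there is $y\in\mathcal P$ with $\|x-y\|\lesssim\eta$. Write $y=\sum_v\omega_vv$ as a convex combination of the $n_{\mathcal P}$ vertices. Define $t^{-u_j}$ as the number $n_{\mathcal P}\max\{\omega_v:v_j>0\}$ truncated to $[\eta,1]$, where $\max\emptyset=0$. Then $\hat x_j\asymp\max\{y_j,\eta\}\asymp t^{-u_j}$ on $J_1$, and $\hat x_j\asymp1/t$ on $J_0$.

For $u<\frac12$, the set $S_u$ is the union of the supports of the vertices with $n_{\mathcal P}\omega_v\ge t^{-u}$. There is at least one such vertex, and $S_u$ is the support of their average.

(iii) The moving coordinates increase and stay at most $\eta_j$. Such coordinates do not affect the minimum over $B$. ∎

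We call $(F_u)$ the *chain* of $x$. For a face $F$, let $\xi_F$ be the average of its vertices, and put $x_F=\xi_F+(\eta_j)_j$. Then $x_F\in\mathcal T(C)$ and $M(x_F)\asymp t^{-\ell(F)/2}$.

**Lemma B.3.** *There is $K_0\ge2$ such that $\mathcal T^+=\mathcal T(\log^2t)\cap\{\min_j\lambda_j\ge t^{-K_0}\}$ satisfies*
$$\int_{\mathcal T^+}\frac{d\mu}{M}\lesssim1,\qquad \mu(\mathbb R_+^p\setminus\mathcal T^+)\le t^{-p-2}.$$

*Proof.* By Lemma B.1, $e^{-\Delta}\lesssim1$ everywhere. So the integral is $\lesssim$ the sum, over independent $B$, of
$$\int_{\mathcal T^+}\prod_{j\in B}\frac{d\lambda_j}{\eta}\prod_{j\notin B}\frac{d\lambda_j}{\lambda_j}.$$
Fix the coordinates outside $B$. The resulting section of $\mathcal T^+$ has diameter $\lesssim\eta$, because $B$ is independent. Each fixed coordinate lies in $[t^{-K_0},C]$ and contributes a factor $O(\log t)$. This proves the first bound.

Lemma B.1 and integrability of the prior give
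$$\mu(\mathcal T(\log^2t)^c)\lesssim t^{\alpha p}e^{-c\log^2t},\qquad \mu(\lambda_j<t^{-K_0})\lesssim t^{\alpha p-\alpha K_0}.$$
Take $K_0$ large. ∎

Since $\ell\le p$, the term $t^{-p-2}$ will always be negligible. Let $F_*$ be a face of minimal height. Lemmas B.2 and B.3 give
$$\mu(E)\lesssim\sup_{E\cap\mathcal T^+}M+t^{-p-2},\qquad\mu(\mathbb R_+^p)\lesssim t^{-\ell(F_*)/2}.\tag{B.1}$$

For the opposite bounds we use a random perturbation adapted to the kernel. A *circuit* is a minimal dependent set $Q\subset J_1$. For each circuit, fix a vector $k_Q$ with support $Q$ and $a_i^Tk_Q=0$ for $i\in I_1$. Let $U=(U_Q,U_j)$ have independent uniform entries on $[-1,1]$. For a small constant $\varepsilon>0$, put
$$\Psi_U(x)=\varepsilon\sum_QU_Q\Big(\min_{j\in Q}x_j\Big)k_Q+\varepsilon\sum_jU_j\min\{x_j,\eta_j\}\,e_j,\qquad Z(x)=x+\Psi_U(x).$$
We take $\varepsilon$ so small that $\Psi_U$ is $\frac12$-Lipschitz and $|\Psi_{U,j}(x)|\le C\varepsilon x_j\le x_j/2$. If $x\in\mathcal T(R)$, the segment from $x$ to $Z(x)$ lies in $\mathcal T(2R+C)$.

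**Lemma B.4.** *Fix $K$. For $x\in\mathcal T(K\tau)$, the law of $Z(x)$ is $\lesssim\mu/M(x)$. Consequently, for each fixed $\delta>0$,*
$$\mu\{\lambda:|\lambda_j-x_j|\le\delta x_j\text{ for all }j\}\gtrsim M(x).\tag{B.2}$$

*Proof.* Let $B$ be the greedy basis at $x$. Each $j\in J_1\setminus B$ belongs to a circuit $Q_j\subset B\cup\{j\}$ on which $x_j$ is the smallest coordinate. Consider the $p$ vectors $x_jk_{Q_j}$ for $j\in J_1\setminus B$, and $\min\{x_j,\eta_j\}e_j$ for $j\in B\cup J_0$. They form a block-triangular matrix. Since $x_j\lesssim\eta_j$ on $J_0$, the absolute value of its determinant is
$$D\asymp\prod_jx_j\prod_{j\in B}\min\{1,\eta/x_j\}.$$
Conditioning on the other entries of $U$ shows that $Z(x)$ has Lebesgue density at most $C/D$.

On the range of $Z(x)$, the density of $\mu$ is $\asymp\prod_j(x_j/\eta_j)^\alpha x_j^{-1}$. Its product with $D$ is $\gtrsim M(x)$, as one sees by using the independent set $\{j\in B:x_j>\eta\}$ in the definition of $M$. For (B.2), choose $\varepsilon$ with $C\varepsilon\le\delta$. ∎

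### B.3. Comparison with a gradient form

Put
$$\mathcal D_E(f)=\frac1t\int_E\sum_j\lambda_j(\partial_jf)^2\,d\mu,\qquad\mathcal D=\mathcal D_{\mathbb R^p_+}.$$

**Lemma B.5.**

*(i) For bounded Lipschitz $f$, we have $\mathbb E\operatorname{Var}(f\mid n)\le C\mathcal D(f)/\mu(\mathbb R_+^p)$. If the values of $f$ on two sets, each of $\mu$-measure at least $m_0$, are separated by a positive constant, then $T^t\ge c\,m_0/\mathcal D(f)$.*

*(ii) There are constants $0<c_0<\frac12\min_{i}\bar\Lambda_i$ and $C_0$ such that the sets*
$$\Omega=\{\lambda\succ0:a_i^T\lambda\ge c_0\ (i\in I_1)\},\qquad\Omega_0=\Omega\cap[c_0/t,C_0]^p$$
*satisfy $\mathbb P(\lambda\notin\Omega_0\mid n)\le1/8$ for every possible $n$.*

*(iii) For any function $h(n)$, the function $g(\lambda)=\mathbb E[h\mid\lambda]$ satisfies*
$$\mathcal D_\Omega(g)\le C\mu(\mathbb R^p_+)\,\mathbb E\operatorname{Var}(h\mid\lambda).$$

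*Proof.* (i) Apply (A.3) conditionally on $n$. In the second claim, $\int(f-a)^2d\mu\ge cm_0$ for every $a\in\mathbb R$. Now use (A.4).

(ii) Given $n$, the variable $\lambda_j$ stochastically dominates $\Gamma(\alpha,b_j)$, so $\mathbb P(\lambda_j<c_0/t\mid n)\le Cc_0^\alpha$. Its mean is at most $C$, so Markov's inequality controls the event $\lambda_j>C_0$.

For each $i\in I_1$, some $j$ with $a_{ij}>0$ has $N_j\ge Y_i^t/p\ge ct$. For small $c_0$, Chebyshev's inequality then gives $\mathbb P(a_{ij}\lambda_j<c_0\mid n)\le C/t$.

(iii) Since $n$ takes finitely many values, $g$ is bounded and smooth on $\{\lambda\succ0\}$. Differentiating the multinomial probabilities gives $\lambda_j\partial_jg=\operatorname{Cov}(h,N_j\mid\lambda)$. The photons are allocated independently. Hence, for $z\in\mathbb R^p$ and $\lambda\in\Omega$,
$$\operatorname{Var}\Big(\sum_jz_jN_j\,\Big|\,\lambda\Big)\le\sum_jz_j^2\lambda_j\sum_{i\in I_1}\frac{Y_i^ta_{ij}}{a_i^T\lambda}\le Ct\sum_jz_j^2\lambda_j .$$
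The Cauchy–Schwarz inequality with $z=\nabla g(\lambda)$ yields $\sum_j\lambda_j(\partial_jg)^2\le Ct\operatorname{Var}(h\mid\lambda)$. Integrate over $\Omega$. ∎

### B.4. Proof of Theorem 1: lower bound

For $\kappa=0$ we use $T^t\ge1$. Otherwise we apply Lemma B.5(i) to the test functions below. Each satisfies $t^{-1}\sum_j\lambda_j(\partial_jf)^2\le C$, so the complement of $\mathcal T^+$ is negligible. "Near $x$" means in the set (B.2), with $\delta$ small.

**Step 1: a vanishing pixel.** Let $\mathcal P=\{\xi\}$, with $\xi_j=0$ for some $j\in J_1$. Take $f=\operatorname{ramp}(\lambda_j/\eta-2)$. By (B.1),
$$\mathcal D(f)\le\frac{3}{t\eta}\,\mu(\mathbb R_+^p)\lesssim t^{-1/2-\ell(\mathcal P)/2}.$$
The function is $0$ near $x_{\mathcal P}$ and $1$ near $x_{\mathcal P}+5\eta e_j$. Both neighbourhoods have mass $\gtrsim t^{-\ell(\mathcal P)/2}$. Thus $T^t\gtrsim t^{1/2}$.

**Step 2: motion inside a face.** Let $\dim\mathcal P\ge1$, and let $F$ have minimal height among faces of positive dimension. Choose $\xi'\ne\xi_F$ in its relative interior. Fix $\rho>0$ such that $2\rho$ is smaller than $\|\xi'-\xi_F\|$ and than every positive coordinate of $\xi_F$. Take
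$$f=\max\{0,\rho-\|\lambda-\xi_F\|\}.$$
If $x\in\mathcal T^+$ lies in the support of $f$, then $x_j\ge\rho$ on $S(F)$. Its chain therefore satisfies $F_u\supset F$ for $u\ge C\tau/\log t$. These faces have positive dimension, so $M(x)\lesssim t^{-\ell(F)/2}$. By (B.1), $\mathcal D(f)\lesssim t^{-1-\ell(F)/2}$.

We have $f\ge\rho/2$ near $x_F$ and $f=0$ near $\xi'+(\eta_j)_j$. Both neighbourhoods have mass $\gtrsim t^{-\ell(F)/2}$. Thus $T^t\gtrsim t$.

**Step 3: passage between faces.** It remains to treat pairs $F\ne F'$ with
$$H:=H(F,F')>\max\{\ell(F),\ell(F')\}+2 .$$
Put $\chi(G)=1$ if the face $G$ can be reached from $F$ using edges of weight less than $H$, and $\chi(G)=0$ otherwise. Then $\chi(F)=1$ and $\chi(F')=0$.

Call $G$ *low* if $\ell(G)+2<H$, and *middle* if $\ell(G)+1<H\le\ell(G)+2$. Both $F$ and $F'$ are low. By the definition of $w$,
$$G\text{ low},\quad G'\subset G,\quad G'\text{ low or middle}\quad\Longrightarrow\quad\chi(G')=\chi(G).\tag{B.3}$$

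For each face put
$$q_G(\lambda)=\frac{\min_{j\in S(G)}\lambda_j}{\max\{\eta,\ \max_{j\in J_1\setminus S(G)}\lambda_j\}},\qquad\phi_G=\operatorname{ramp}(q_G-2).$$
Say that $G$ is *visible* at $\lambda$ if $q_G\ge2$, and *fully visible* if $q_G>3$. The support of a visible face is an upper level set of $(\lambda_j)_{j\in J_1}$. Hence the visible faces are nested.

List the low faces first, in any order, and then the middle faces by increasing size of support. For this list $G_1,G_2,\dots$ define
$$f=\sum_k\chi(G_k)\,\phi_{G_k}\prod_{l<k}(1-\phi_{G_l}).$$
This function is Lipschitz. Almost everywhere, $|\partial_jf|\le C/\lambda_j$, and $\partial_jf=0$ unless $j\in J_1$ and $\lambda_j\ge\eta$.

Suppose that a low face $G$ is fully visible. Locally the sum stops at $G$, and its weights add up to one. All visible low faces are comparable with $G$, so they have the label $\chi(G)$ by (B.3). Hence $f$ is locally equal to $\chi(G)$. In particular, $f=1$ near $x_F$ and $f=0$ near $x_{F'}$.

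*Claim. At almost every $\lambda$ with $\partial_jf\neq0$, no low face is fully visible, and every fully visible middle face has $j$ in its support.*

The first assertion was just proved. For the second, the chain rule gives a listed face $G$ with $\partial f/\partial\phi_G\ne0$ and $\partial_j\phi_G\ne0$. This face is visible but not fully visible. Moreover, either $j\in S(G)$, or $\lambda_j$ is the largest coordinate in $J_1\setminus S(G)$.

Let $G'$ be a fully visible middle face, and suppose that $G'\subsetneq G$. There are two cases.

- If $G$ is middle, then $G'$ precedes it in the list. Since $\phi_{G'}=1$, we get $\partial f/\partial\phi_G=0$.
- If $G$ is low, consider the visible faces listed up to and including $G'$. Each is either low, or middle and contained in $G'$. By (B.3) all have the label $\chi(G)$, so $f$ is locally constant.

Both cases are impossible, so $G'\supsetneq G$. Its support is an upper level set strictly containing $S(G)$, and therefore contains $j$. This proves the claim.

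Now let $\lambda\in\mathcal T^+$ be such a point, with chain $(F_u)$ and exponents $(u_k)$. If $u$ is farther than $C\tau/\log t$ from $\frac12$ and from all $u_k$, then $F_u$ is fully visible. For such $u$ the claim gives
$$\ell(F_u)\ge H-1-\mathbf 1\{u\ge u_j\}.$$
Integrating over $[0,\frac12]$ and using Lemma B.2, we get
$$M(\lambda)\lesssim t^{-H/2+1-u_j}\asymp t^{-H/2}\,t\lambda_j .$$
Consequently
$$\frac{\lambda_j(\partial_jf)^2}{t}\le\frac C{t\lambda_j}\lesssim\frac{t^{-H/2}}{M(\lambda)},$$
and Lemma B.3 yields $\mathcal D(f)\lesssim t^{-H/2}$. By (B.2) and Lemma B.5(i),
$$T^t\gtrsim t^{(H-\max\{\ell(F),\ell(F')\})/2}.$$
Together with Step 2, this proves the lower bound. ∎

### B.5. Proof of Theorem 1: upper bound

Put $\kappa_0=\min\{\kappa,1\}$ and $|v|_x^2=t\sum_jv_j^2/x_j$. Let $g$ be bounded and smooth. The Cauchy–Schwarz inequality gives
$$(v^T\nabla g(x))^2\le|v|_x^2\cdot\frac1t\sum_jx_j(\partial_jg(x))^2.\tag{B.4}$$

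We use the following consequence twice. Let $X_s:E\to\Omega$, $0\le s\le1$, be affine in $s$, with $X_0$ the identity. Suppose that the images of $\mu|_E$ under the maps $X_s$ are uniformly $\lesssim\mu$, and that $|\dot X_s|^2_{X_s}\le V$. Integrating (B.4) along the paths gives
$$\int_E(g\circ X_1-g)^2\,d\mu\lesssim V\,\mathcal D_\Omega(g).\tag{B.5}$$

**Step 1: reduction to a tube.** We show that, for a large constant $K$, the set $\mathcal T=\Omega_0\cap\mathcal T(K\tau)$ satisfies
$$\int_{\Omega_0\setminus\mathcal T}g^2d\mu\le\frac18\int g^2d\mu+(\log t)^Ct^{\kappa_0}\mathcal D_\Omega(g).\tag{B.6}$$

Fix a small constant $r_0$. If $r(\lambda)\le2r_0$, then some vertex $\xi$ satisfies $\xi\preceq C\lambda$. Indeed, write the nearest point of $\mathcal P$ as a convex combination of vertices, and take a vertex of weight at least $1/n_{\mathcal P}$. On its support, $\lambda_j\ge\xi_j/n_{\mathcal P}-Cr_0\ge\xi_j/(2n_{\mathcal P})$.

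Thus $\Omega_0\setminus\mathcal T$ is covered by $O(\log t)$ sets $E$ of two kinds:

- the *near* sets $\{\lambda\in\Omega_0:\rho\le r<2\rho,\ \xi\preceq C\lambda\}$, where $\xi$ is a vertex and $\rho=2^k\sqrt{K\tau/t}\le r_0$, $k\ge0$;
- the *far* set $\{\lambda\in\Omega_0:r\ge r_0\}$, for which we put $\rho=r_0$ and choose any vertex $\xi$.

For large $K$, Lemma B.1 gives $\Delta\ge c_1t\rho^2$ on $E$, with $c_1$ independent of $K$. Put
$$\sigma=\frac{K\tau}{2t\rho^2}\le\frac12,\qquad X_s=\lambda+s\sigma(\xi-\lambda)\in\Omega .$$
The Jacobian of $X_s$ is at least $2^{-p}$. Convexity and $\Delta(\xi)=0$ give
$$\Delta(X_s)\le\Delta(\lambda)-sc_1K\tau/2 .$$
Also $\frac12\le X_{s,j}/\lambda_j\le CK\tau$. On the near sets this uses $\xi\preceq C\lambda$. On the far set it uses $\lambda_j\ge c_0/t$ and $\sigma\le CK\tau/t$. Hence the image of $\mu|_E$ under $X_s$ is at most
$$C(K\tau)^p(\log t)^{-sc_1K/2}\,\mu .$$
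Fix $K$ so large that this is at most $(\log t)^{-2}\mu$ for $s=1$.

It remains to bound the speed, for which we may take
$$V=2\sigma^2t\,\sup_{E}\sum_j(\xi_j-\lambda_j)^2/\lambda_j .$$
On the far set the sum is at most $Ct$, so $V\lesssim1$. On a near set it is at most $C$, so $V\le Ct$.

If $\mathcal P=\{\xi\}$, then $\|\lambda-\xi\|\le C\rho$ on a near set. The $j$th term is at most $C\rho^2$ when $\xi_j>0$ or $j\in J_0$, and at most $C\rho$ otherwise. This gives $V\lesssim1/(t\rho^2)\le1$ when $\kappa=0$, and $V\lesssim1/(t\rho^3)\le t^{1/2}$ when $\kappa=\frac12$.

In all cases $V\lesssim t^{\kappa_0}$. Apply $g^2\le2(g\circ X_1)^2+2(g\circ X_1-g)^2$ and (B.5), and sum over the sets $E$. This proves (B.6).

**Step 2: local averaging.** Put $\bar g(x)=\mathbb E_U\,g(Z(x))$. We show that
$$\int_{\mathcal T}(g-\bar g)^2d\mu\lesssim t^{\kappa_0}\mathcal D_\Omega(g).\tag{B.7}$$
Fix $U$ and take $X_s=x+s\Psi_U(x)$. This map is injective and has a $2$-Lipschitz inverse. It changes each coordinate by a factor of at most $2$, and it maps $\mathcal T$ into $\mathcal T(C\tau)\subset\Omega$. So the image of $\mu|_{\mathcal T}$ is $\lesssim\mu$. Moreover,
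$$|\dot X_s|^2_{X_s}\le Ct\Big(\sum_Q\min_{j\in Q}x_j+\sum_j\frac{\min\{x_j,\eta_j\}^2}{x_j}\Big)\le Ct .$$

If $\mathcal P=\{\xi\}$, the support of $\xi$ is independent. Every circuit then contains an index with $\xi_j=0$, for which $x_j\lesssim\eta$. So the bound improves to $\lesssim t\eta=t^{1/2}$. If $\kappa=0$, there are no circuits and each remaining term is at most $C/t$. Now (B.5) and Jensen's inequality give (B.7).

**Step 3: paths in the tube.** Define the *length* of a piecewise affine path $x(s)$ in $\mathcal T(C\tau)$ as
$$\int|\dot x|_{x}\,M(x)^{-1/2}\,ds .$$
For almost every $s$, the derivative of $\min_{j\in Q}x_j$ equals $\dot x_{j_0}$ for a minimizing index $j_0$. Every coordinate in $Q$ is at least $x_{j_0}$. Therefore
$$\Big|\frac d{ds}Z(x(s))\Big|_{Z(x(s))}\le C|\dot x|_x .$$
By (B.4) and Lemma B.4, the values of $\bar g$ at the two ends of the path differ by
$$\lesssim\text{length}\times\sqrt{\mathcal D_\Omega(g)}.\tag{B.8}$$

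We now join each $x\in\mathcal T$ to $x_{F_*}$ by a path of length $\lesssim\sqrt{t^\kappa/M(x)}$. The path has three parts. Note that on a segment from $y$ to $y'$,
$$\int|\dot x|_x\,ds\le2\sqrt t\sum_j\Big|\sqrt{y_j}-\sqrt{y_j'}\Big|.\tag{B.9}$$

*(a) From $x$ to $\hat x$.* Along this segment $M\ge M(x)$, by Lemma B.2(iii). The right side of (B.9) is at most $C\sqrt{t\eta}$. If $\kappa=0$, only coordinates in $J_0$ move, and it is at most $C$. So the length is $\lesssim\sqrt{t^{\kappa_0}/M(x)}$.

*(b) From $\hat x$ to $x_F$.* Here $F$ is a face of least height in the chain $(F_u)$ of $x$. Put $S=S(F)$ and $x(s)=(1-s)\hat x+sx_F$. Each $x(s)$ has the form in Lemma B.2(i), with the following level sets.

- For $s\le\frac12$, put $v=\min\{\frac12,-\log_ts\}$. The level sets are $S_u$ for $u<v$, and $S_u\cup S$ for $u\ge v$.
- For $s>\frac12$, put $v=\min\{\frac12,-\log_t(1-s)\}$. The level sets are $S$ for $u<v$, and $S_{u-v}\cup S$ for $u\ge v$.

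The chain is nested, so $S_u\cup S$ is either $S_u$ or $S$. Hence $\ell(S_u\cup S)\le\ell(S_u)$, and also $\ell(S)\le\ell(S_u)$. In both cases the integral of $\ell$ is at most its value for $\hat x$. Thus $M(x(s))\gtrsim M(x)$ for all $s$. In particular,
$$t^{-\ell(F)/2}\gtrsim M(x).\tag{B.10}$$

The right side of (B.9) is at most $C\sqrt t$. If $\mathcal P=\{\xi\}$, then $|\hat x_j-x_{F,j}|\lesssim\eta_j$, and it is $\lesssim t^{\kappa_0/2}$. So the length is again $\lesssim\sqrt{t^{\kappa_0}/M(x)}$.

*(c) From $x_F$ to $x_{F_*}$.* This part is needed only if $F\ne F_*$. Consider an edge $G'\subsetneq G$ and the segment $(1-s)x_{G'}+sx_G$. Put $\rho=s+\eta$. On this segment the coordinates are $\asymp1$ on $S(G')$, $\asymp\rho$ on $S(G)\setminus S(G')$, and equal to $\eta_j$ elsewhere. Hence
$$|\dot x|_x^2\le Ct/\rho,\qquad M\asymp t^{-\ell(G)/2}\rho^{\,\ell(G')-\ell(G)}.$$
So $t\rho/M$ is comparable to a monomial in $\rho$. Its values at $\rho=1$ and $\rho=\eta$ are $t^{(\ell(G)+2)/2}$ and $t^{(\ell(G')+1)/2}$. The length of the segment is therefore
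$$\lesssim\int_0^1\sqrt{t\rho/M}\ \frac{ds}{\rho}\lesssim t^{w(G,G')/4}.$$

Follow a simple path of faces attaining $H(F,F_*)$. By (4.2), $H(F,F_*)\le2\kappa+\ell(F)$. With (B.10), the total length is $\lesssim\sqrt{t^\kappa/M(x)}$, as required.

Since $\mathcal T\subset\mathcal T^+$, formula (B.8) and Lemma B.3 now give
$$\int_{\mathcal T}\big(\bar g-\bar g(x_{F_*})\big)^2d\mu\lesssim t^\kappa\mathcal D_\Omega(g)\int_{\mathcal T}\frac{d\mu}M\lesssim t^\kappa\mathcal D_\Omega(g).\tag{B.11}$$

**Step 4: conclusion.** Let $h$ be a function of $n$. Put $g=\mathbb E[h\mid\lambda]$ and $\mathcal E=\mathbb E\operatorname{Var}(h\mid\lambda)$. Subtract a constant from $h$ so that $\bar g(x_{F_*})=0$. Then $\mathbb Eh^2=\mathcal E+\int g^2d\pi^t$.

Jensen's inequality and Lemma B.5(ii) give
$$\int_{\Omega_0^c}g^2d\pi^t\le\mathbb E\big[h^2\,\mathbf 1\{\lambda\notin\Omega_0\}\big]\le\tfrac18\mathbb Eh^2 .$$
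On $\Omega_0$ we use (B.6), (B.7), (B.11) and Lemma B.5(iii). Altogether,
$$\mathbb Eh^2\le\tfrac14\mathbb Eh^2+(\log t)^Ct^\kappa\mathcal E .$$
Thus $\operatorname{Var}h\lesssim t^\kappa\mathcal E$, and (A.4) gives the upper bound. ∎

### B.6. Proof of Proposition 1

The endpoints $\xi,\xi'$ have the same height $\ell_0=(1-\alpha)|S|$, and $\ell(\mathcal P)=\ell_0+(1-\alpha)k-1$. The only simple path between them passes through $\mathcal P$. So
$$H(\xi,\xi')-\ell_0=\max\{(1-\alpha)k+1,\,1\}.$$
For comparable faces, the bracket in (4.2) is at most $2$. This gives the formula for $\kappa$.

Let $(1-\alpha)k>1$. By (B.1) and (B.2), the total mass and the masses near $x_{\{\xi\}}$ and $x_{\{\xi'\}}$ are all $\asymp t^{-\ell_0/2}$. Take
$$f=\operatorname{ramp}(3\lambda_j/\xi_j-1).$$
It is nondecreasing in $\lambda_j$, and it equals $1$ and $0$ on these two neighbourhoods. Writing the covariance with two independent copies of $\lambda$ gives $\operatorname{Cov}(\lambda_j,f)\gtrsim1$.

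At points of $\mathcal T^+$ where $\nabla f\ne0$, all coordinates in $S\cup S'$ are at least $c$. There $M\lesssim t^{-\ell(\mathcal P)/2}$. By (B.1) and Lemma B.5(i),
$$\mathbb E\operatorname{Var}(f\mid n)\lesssim t^{-1-(\ell(\mathcal P)-\ell_0)/2}=t^{-\kappa}.$$

Let $P$ be the transition operator on centred functions, and put $\phi=\lambda_j-\mathbb E\lambda_j$. Positivity of $P$ and the Cauchy–Schwarz inequality bound the asymptotic variance from below:
$$\langle\phi,(I+P)(I-P)^{-1}\phi\rangle\ge\langle\phi,(I-P)^{-1}\phi\rangle\ge\frac{\operatorname{Cov}(\lambda_j,f)^2}{\mathbb E\operatorname{Var}(f\mid n)}\gtrsim t^\kappa .$$
It is also at most $2T^t\,\mathbb E\lambda_j^2\le CT^t\lesssim t^\kappa$. ∎

### B.7. Proof of Theorem 2

(i) We may assume $\dim\mathcal P\ge1$. Comparable pairs contribute at most $1$ to (4.2).

Let $F,F'$ be incomparable, with supports $S,S'$. The sets $S\setminus S'$ and $S'\setminus S$ are disjoint, so we may assume $|S'\setminus S|\le\lfloor p/2\rfloor$. The smallest face $G$ containing $F$ and $F'$ has support $S\cup S'$, and $\dim G\ge\dim F+1$. Hence
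$$\ell(G)\le\ell(F)+\max\{0,1-\alpha\}\lfloor p/2\rfloor-1 .$$
The path $F,G,F'$ shows that the bracket in (4.2) is at most $1+\max\{0,1-\alpha\}\lfloor p/2\rfloor$.

(ii) Let $k=\lfloor p/2\rfloor$. Take the cyclic blur $a_i^T\lambda=(\lambda_i+\lambda_{i+1})/2$, with indices modulo $2k$. If $p$ is odd, give the last pixel a LOR of its own. For the uniform phantom, $\mathcal P$ is the segment on which $\lambda_j=1+s(-1)^j$ for $j\le2k$, with $|s|\le1$. Proposition 1 applies.

(iii) For $\lambda_*\succ0$, the set $J_0$ is empty and $\dim\mathcal P=\dim\ker A$. If $A$ is injective, then $\kappa=0$.

Otherwise, for almost every $\lambda_*$, the vector $A\lambda_*$ lies in the span of no set of columns of rank less than $\operatorname{rank}A$. All face supports then have the same rank, so $\ell(\mathcal P)\le\ell(F)$ for every $F$. Paths through $\mathcal P$ show that each bracket in (4.2) is at most $2$. ∎

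### B.8. Proof of Theorem 3

We use the classical switching component formed by a projected cube; see Lorentz (1949). For $v_1,\dots,v_m\in\mathbb Z^2$ and $\epsilon\in\{0,1\}^m$, put $z_\epsilon=\sum_l\epsilon_lv_l$ and $[a,b]=\det(v_a,v_b)$. Consider the finitely many polynomials in $v_1,\dots,v_m$ of the forms $\det(z_\epsilon-z_{\epsilon'},v_a)$ and
$$\Phi=\det(z_{\epsilon^a},v_a)[b,c]+\det(z_{\epsilon^b},v_b)[c,a]+\det(z_{\epsilon^c},v_c)[a,b],$$
where $a,b,c$ are distinct and $\epsilon^a,\epsilon^b,\epsilon^c\in\{0,1\}^m$. Choose integer vectors at which none of these polynomials vanishes, except those that vanish identically.

By the first family, the directions are pairwise nonparallel and the points $z_\epsilon$ are distinct. Moreover, the line $z_\epsilon+\mathbb Rv_a$ contains exactly one other such point, obtained by flipping $\epsilon_a$. Take a grid containing these $2^m$ points, the views $v_1,\dots,v_m$, and their indicator as $\lambda_*$.

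Let $z\in J_1$. For every $a$, the point $z$ lies on some line $z_{\epsilon^a}+\mathbb Rv_a$. The identity
$$[b,c]v_a+[c,a]v_b+[a,b]v_c=0$$
shows that $\Phi=0$ for each triple. By the choice of directions, $\Phi$ vanishes identically. Its part of degree two in $v_a$ is
$$(\epsilon^b_a-\epsilon^c_a)\,[a,b]\,[c,a].$$
Hence $\epsilon_a^b$ takes the same value $\epsilon_a$ for all $b\ne a$. It follows that $z$ and $z_\epsilon$ lie on a common line in every direction $v_a$, so $z=z_\epsilon$.

Thus $J_1$ is exactly the projected cube. The equations of $\mathcal P$ say that $\lambda_{z_\epsilon}+\lambda_{z_{\epsilon'}}=2$ along each edge of the cube. The cube is connected and bipartite, so $\mathcal P$ is the segment
$$\lambda_{z_\epsilon}=1+s(-1)^{\sum_l\epsilon_l},\qquad|s|\le1 .$$
Apply Proposition 1 with $k=2^{m-1}$. ∎

## References

Ascolani, F., Manildo, P. and Zanella, G. (2026). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

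Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Bochkina, N. A. and Green, P. J. (2014). The Bernstein–von Mises theorem and nonregular models. *Ann. Statist.* 42.

Filipović, M., Barat, É., Dautremer, T., Comtat, C. and Stute, S. (2018). PET reconstruction of the posterior image probability, including multimodal images. *IEEE Trans. Med. Imaging.*

Goncharov, F., Barat, É. and Dautremer, T. (2021). Nonparametric posterior learning for emission tomography with multimodal data. arXiv:2108.00866.

Gut, A. (2013). *Probability: A Graduate Course*, 2nd ed. Springer.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115.

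Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.* 114.

Kamatani, K. (2013). Weak consistency of Markov chain Monte Carlo methods. arXiv:1103.5679.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.

Lorentz, G. G. (1949). A problem of plane measure. *Amer. J. Math.* 71.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.

Shepp, L. A. and Vardi, Y. (1982). Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imaging* 1.

Srinivasan, V. (2025). Two-scale criteria for Poincaré and log-Sobolev inequalities with applications to Markov chain Monte Carlo. arXiv:2509.15410.

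Wang, R., Chen, X. and Chewi, S. (2026). Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.
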